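# Meta-Semi with a Residual: Optimal Convergence of Pseudo-Label Reweighting under Smoothness Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-Semi (Wang, Guo, Song and Huang, 2020) trains on the pseudo-labeled samples whose gradients agree with a labeled mini-batch. Its main theorem asserts convergence to stationary points of the labeled loss, without a rate, under smoothness and a growth condition on the updates. We show that this theorem is false for every batch size. We then obtain a stronger guarantee by changing only the test that assigns the 0-1 weights: samples are compared with a running residual instead of the current labeled gradient. If the labeled losses are smooth, the gradient converges to zero almost surely, with fixed batch sizes and no assumption on the pseudo-labeled gradients. Its average squared norm after $T$ steps is $O(1/\sqrt{\rho T})$ in expectation, where $\rho$ is the expected fraction of mixed samples that are purely labeled. The closest guarantee we know, based on a moving average of labeled gradients, is $O(T^{-1/4})$ and needs bounded updates. Our rate extends to nonsmooth weakly convex losses. For general smooth losses it is optimal among all reweighting rules, even those that know the objective.

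## 1 Introduction

Labels are often the most expensive part of a training set. Semi-supervised learning reduces the need for them by letting a model label its own data. Some of these pseudo labels are wrong, so the learner must decide which ones to use.

Meta-learning gives a natural criterion: use a sample if training on it would lower the loss on trusted data [1, 2]. Meta-Semi [1] turns this into a sign test against the gradient of a labeled mini-batch. Proposition 2 of [1] states that the gradient of the expected labeled loss then tends to zero. It assumes that the second moment of the update is at most a constant times the squared norm of that gradient. Every accepted pseudo-labeled update must therefore vanish at a stationary point, which is a strong requirement on unreliable data.

A second difficulty is that the reference gradient is noisy. When it points the wrong way, harmful samples pass the test. This error need not average out, and we show that it invalidates the theorem even when the growth condition holds.

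This paper resolves both difficulties with one idea: *a selection mistake does not have to be prevented if later selections undo it*. We keep a decaying record of the difference between the steps requested by the labeled data and the steps taken. A sample is accepted when it shortens this residual. The sampling, the MixUp augmentation and the averaging of accepted samples are those of Meta-Semi.

The resulting method converges almost surely without the growth condition, at the rate $O(1/\sqrt{\rho T})$ (Propositions 2 and 3). We prove a matching lower bound for arbitrary real sample weights (Proposition 4). We also give an observable criterion for the success of unmodified Meta-Semi, so that the residual can be switched on only when it is needed (Proposition 5).

## 2 Related Work

**Meta reweighting.** Ren et al. [2] weight samples by their alignment with a validation gradient. Their analysis uses the exact gradient of the whole validation set and assumes bounded sample gradients. Du et al. [3] identify a poor gradient signal-to-noise ratio as an obstacle to learned data selection and recommend larger batches. GRAD-MATCH [4] selects subsets that approximate a target gradient.

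**Noisy reference gradients.** Nonlinear use of stochastic gradients is known to break convergence in multi-objective optimization [5]. Zeno++ [6] filters gradients by an inner product minus a squared norm, a form that our test shares. Its analysis assumes that the validation gradient stays away from zero. FROST [7] scores synthetic samples against an exponential moving average (EMA) of real gradients and bounds the tracking error. Bloop [8] projects an auxiliary gradient using such an EMA. With bounded updates, its average squared gradient norm is $O(T^{-1/4})$.

**Lower bounds.** Drori and Shamir [9] prove an $\Omega(T^{-1/2})$ bound for SGD whose step sizes depend on observed norms and inner products. For unrestricted algorithms and smooth sample losses, the optimal order is $T^{-2/3}$ [10, 11], so general oracle bounds do not show that our rate is optimal. Our construction uses orthogonal noise as in [9], and a chain of coordinates as in [11, 12].

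**Error feedback.** The residual and the shifted iterate in our proof come from error feedback for gradient compression [13, 14]. Decaying residuals appear in [15]. Choosing actions against an accumulated deficit is the principle of Blackwell approachability [16] and herding [17]. We also use the Moreau envelope method of [18] and the form of the moment condition in [19].

Our analysis differs from this work in three ways. First, the usual error feedback argument needs a compressor that contracts the error by a fixed factor, whereas our selection may accept nothing. Second, unlike [8], we do not need the reference to estimate the gradient accurately. This gives the order $T^{-1/2}$ and permits unbounded pseudo-labeled gradients. Third, our lower bound uses one instance for all weights, including weights chosen with knowledge of the objective and of future samples.

## 3 Method

We first recall the weighting rule of Meta-Semi and show that it can fail. We then introduce the residual test and analyze its convergence.

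### 3.1 Meta Optimization Problem

Each step draws a labeled batch $\mathcal X$ of size $b$ from a fixed distribution, independently of the past. It also draws $n-b\ge1$ pseudo-labeled samples $\mathcal U$. MixUp [20] replaces element $W_j$ of a batch by $\lambda W_j+(1-\lambda)W_{\pi(j)}$, for both inputs and labels. Here $\pi$ is a uniform permutation and $\lambda\sim\mathrm{Beta}(\beta,\beta)$, both drawn independently of everything else. Applying it to $\mathcal X$ gives $\tilde{\mathcal X}$. A second application, to the concatenation of $\mathcal X$ and $\mathcal U$, gives $\tilde{\mathcal U}$.

Let $\xi$ be a uniformly chosen element of $\tilde{\mathcal X}$, and let $\ell(\theta;\xi)\ge0$ be its loss. The objective is $f(\theta)=\mathbb E\,\ell(\theta;\xi)$, which we assume finite. The objective in [1] is $bf$. At step $t$, let $g_t$ be the average gradient over $\tilde{\mathcal X}$. We call the sample gradients $v_{t,1},\dots,v_{t,n}$ of $\tilde{\mathcal U}$ the *candidates*. Weights $w_{t,j}\in\{0,1\}$ determine the update

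$$
\theta_{t+1}=\theta_t-\alpha_td_t,\qquad d_t=\frac{\sum_jw_{t,j}v_{t,j}}{\sum_jw_{t,j}},\tag{1}
$$

where $d_t=0$ if all weights vanish. Learning rates are deterministic, and $\mathbb E_t$ denotes expectation given the history before step $t$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

Meta-Semi linearizes the labeled loss in the weights and obtains $w_{t,j}=\mathbf 1\{\langle g_t,v_{t,j}\rangle\ge0\}$. Its theorem claims that $\nabla f(\theta_t)\to0$ if the labeled batch losses are smooth, $\alpha_t\to0$, $\sum_t\alpha_t=\infty$, and

$$
\mathbb E_t\|d_t\|^2\le\sigma_0\|\nabla f(\theta_t)\|^2.\tag{2}
$$

The claim fails even for the standard schedules with

$$
\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty.\tag{3}
$$

**Proposition 1.** *For all $n>b\ge1$ and $\beta>0$, there is a binary classification problem with cross-entropy loss such that, for every way of assigning pseudo labels:*

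*(a) All sample losses are smooth with a common constant, and (2) holds at every parameter value with a common $\sigma_0$.*

*(b) For every $\theta_0$ and every schedule satisfying (3), almost surely the Meta-Semi iterates are bounded and $\liminf_t\|\nabla f(\theta_t)\|>1/120$.*

*Proof.* See Appendix A.

The gap in [1, Appendix B] is in the descent step. The descent inequality is applied to the loss of the batch that produced $\theta_{t+1}$, and its average is then treated as $bf(\theta_{t+1})$. This is invalid because $\theta_{t+1}$ depends on that batch. The argument bounds $\mathbb E_t\langle g_t,d_t\rangle$, while descent requires a bound on $\mathbb E_t\langle\nabla f(\theta_t),d_t\rangle$. By Proposition 1, a stronger theorem must change the rule.

### 3.2 Correcting the Meta Solution

Set $\rho=b^2/n^2$ and $\eta_t=\rho\alpha_t/2$. Fix any $\mu>0$ with $\mu\eta_t\le1/2$ for all $t$. We regard $\eta_tg_t$ as the step requested by the labeled data and store the unmet part of earlier requests in a vector $q_t$. The current request is $r_t=(1-\mu\eta_t)q_t+\eta_tg_t$. We choose the weights by solving

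$$
\min_{w\in[0,1]^n}\ \sum_jw_j\big(\|r_t-\alpha_tv_{t,j}\|^2-\|r_t\|^2\big).
$$

This problem is linear, so it again has a closed-form 0-1 solution.

> **Algorithm 1: Meta-Semi with a residual.** Set $q_0=0$. For $t=0,1,\dots$:
>
> 1. Generate $\tilde{\mathcal X}$ and $\tilde{\mathcal U}$, and compute $g_t$ and the candidates.
> 2. Set $r_t=(1-\mu\eta_t)q_t+\eta_tg_t$.
> 3. Set $w_{t,j}=\mathbf 1\{\langle r_t,v_{t,j}\rangle\ge\frac{\alpha_t}{2}\|v_{t,j}\|^2\}$.
> 4. Update the parameters by (1).
> 5. Set $q_{t+1}=r_t-\alpha_td_t$.

**Interpretation of the residual.** Take a constant learning rate and put $\gamma=\mu\eta$. Define the moving averages $m_t=(1-\gamma)m_{t-1}+\gamma g_t$ and $\bar\theta_t=(1-\gamma)\bar\theta_{t-1}+\gamma\theta_t$, with $m_{-1}=0$ and $\bar\theta_{-1}=\theta_0$. Induction gives

$$
\mu r_t=m_t+\mu(\theta_t-\bar\theta_t).
$$

The reference is thus an EMA of labeled gradients plus a pull toward an EMA of the parameters. When harmful samples move the model, the second term turns the test against further moves in that direction.

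### 3.3 Implementation Details

**MixUp augmentation.** The analysis needs only the following property of the sampling.

**Definition 1.** The gradients have *coverage* $\rho\in(0,1]$ with moment bound $M$ if there are random sets $C_t\subseteq\{1,\dots,n\}$ such that, with $\bar g_t=\nabla f(\theta_t)$,

$$
\begin{aligned}
\mathbb E_tg_t&=\bar g_t, & \mathbb E_t\frac1n\sum_{j\in C_t}v_{t,j}&=\rho\bar g_t,\\
\mathbb E_t\|g_t\|^2&\le M(\theta_t), & \mathbb E_t\frac1n\sum_{j\in C_t}\|v_{t,j}\|^2&\le\rho M(\theta_t).
\end{aligned}
$$

For nonsmooth $f$, $\bar g_t$ may be any subgradient at $\theta_t$ determined by the history.

**Lemma 1.** *If every $\ell(\cdot;\xi)$ is $L$-smooth, the sampling of Section 3.1 has coverage $\rho=b^2/n^2$ with $M=2Lf$.*

*Proof.* A nonnegative $L$-smooth function satisfies $\|\nabla\ell\|^2\le2L\ell$. Hence $\mathbb E\|\nabla\ell\|^2\le2Lf$, and dominated convergence gives $\nabla f=\mathbb E\nabla\ell$. The conditions on $g_t$ follow by Jensen's inequality.

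Let $C_t$ index the mixtures of two labeled samples. Each ordered pair of labeled positions occurs in $\tilde{\mathcal X}$ with probability $1/b$, and in $\tilde{\mathcal U}$ with probability $1/n$. Its expected weights in the two batch averages are therefore $1/b^2$ and $1/n^2$. The mixing coefficients have the same law, which gives the other two conditions. ∎

Candidates outside $C_t$ are unrestricted. They may be unbounded and may depend adversarially on $g_t$ and $q_t$. Algorithm 1 does not need to know $C_t$.

**Cost.** The algorithm stores one additional parameter-sized vector and needs the norms of the candidates. The norms can be avoided by keeping the *sign test* $\langle r_t,v_{t,j}\rangle\ge0$, at the price of a condition on $d_t$ stated below.

### 3.4 Convergence Analysis

Our main result has no counterpart of condition (2). We impose smoothness on the individual labeled losses, where [1] imposes it on their batch sums.

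**Proposition 2.** *Suppose that $\ell(\cdot;\xi)$ is $L$-smooth for every mixed labeled sample $\xi$. Let all candidates involving unlabeled data be arbitrary. Then Algorithm 1 satisfies the following.*

*(a) Under (3), $\lim_t\|\nabla f(\theta_t)\|=0$ almost surely. In particular, every limit point is stationary.*

*(b) With $\mu=2L$ and $\alpha_t=1/(L\sqrt{88\rho T})$, there is an absolute constant $C$ such that*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{C\,Lf(\theta_0)}{\sqrt{\rho T}}.
$$

*Proof.* See Appendix B.

Any schedule allowed in [1] can be used after skipping a predetermined set of steps. Choose successive disjoint blocks $I_k$, $k\ge1$, with $\alpha_t\le2^{-k}$ on $I_k$ and $1\le\sum_{I_k}\alpha_t\le2$. Updating only on these blocks gives (3).

Proposition 2 is a case of a more general result, in which only the expected loss needs to be regular. Let $f_*$ be a lower bound on $f$, let $\Delta>0$ satisfy $\Delta\ge f(\theta_0)-f_*$, and put

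$$
H=\frac{11(2L+\mu)^2}{\mu\rho}.
$$

**Assumption 1.** The gradients have coverage $\rho$ with $M(\theta)=V^2+\sigma\|\nabla f(\theta)\|^2+A(f(\theta)-f_*)$, where $V,\sigma,A\ge0$.

**Definition 2.** A real-valued $f$ is *$L$-weakly convex* if $f+\frac L2\|\cdot\|^2$ is convex. Its Moreau envelope is $\phi(z)=\min_x\{f(x)+L\|x-z\|^2\}$.

Every $L$-smooth function is $L$-weakly convex. For nonsmooth $f$, the standard stationarity measure is $\|\nabla\phi(\theta)\|$, which vanishes exactly when $0\in\partial f(\theta)$ [18].

**Proposition 3.** *Let $f$ be $L$-smooth and let Assumption 1 hold. Then Algorithm 1 satisfies the following.*

*(a) Under (3), $\nabla f(\theta_t)\to0$ almost surely. If $V=A=0$, it suffices that $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$.*

*(b) Take the constant value $\eta=\min\big\{\frac1{2\mu},\frac1{36H\sigma},\sqrt{\frac{\Delta}{HT(V^2+2A\Delta)}}\big\}$, omitting terms with zero denominator. Then*

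$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2\le98\left[\frac{(2\mu+36H\sigma)\Delta}{T}+2\sqrt{\frac{H\Delta(V^2+2A\Delta)}{T}}\right].\tag{4}
$$

*(c) Suppose instead that $f$ is only $L$-weakly convex and that coverage holds with $M=V^2$. Then (a) and (b) hold with $\sigma=A=0$ and $\nabla\phi$ in place of $\nabla f$.*

*All three statements also hold for the sign test, provided that $\mathbb E_t\|d_t\|^2\le\rho M(\theta_t)$.*

*Proof.* See Appendix B.

Under (2), the last proviso holds after adding $\sigma_0/\rho$ to $\sigma$. In that case, replacing the reference $g_t$ by $r_t$ is the only change needed. Every fixed $\mu$ gives the same order in $T$, and $\mu=2L$ gives $H=88L/\rho$.

## 4 Optimality and Compatibility

### 4.1 Efficiency of Reweighting

A *reweighting trajectory with $N$ samples* starts at $0$ and splits an i.i.d. sequence $\xi_1,\dots,\xi_N$ into consecutive nonempty batches $B_t$. Its steps are

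$$
\theta_{t+1}=\theta_t-\sum_{j\in B_t}a_j\nabla\ell(\theta_t;\xi_j).
$$

The batches and the real weights $a_j$ are arbitrary. They may depend on $f$ and on all $N$ samples.

**Proposition 4.** *There are absolute constants $c,C>0$ with the following property. For all $L,\Delta,V>0$ and $N\ge1$, there is a distribution of nonnegative $L$-smooth losses, in a dimension depending on these parameters, with gradient variance $V^2$, $f(0)-\inf f\le\Delta$ and $f(0)\le\Delta+CV^2/L$. With probability at least $3/4$, every point of every reweighting trajectory satisfies*

$$
\|\nabla f(\theta_t)\|^2\ge c\min\left\{L\Delta,\ \frac{L\Delta}N+\sqrt{\frac{L\Delta V^2}N}\right\}.
$$

*Proof.* See Appendix C.

To compare this with (4), let $g_t$ be a fresh sample gradient. With probability $\rho$, let all candidates equal the gradient of one further fresh sample, and otherwise let them be zero. This gives coverage $\rho$ with $M=V^2+\|\nabla f\|^2$. By Markov's inequality, at most $\lceil4\rho T\rceil$ samples are offered as candidates in $T$ steps, with probability at least $3/4$.

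Hence, for $\rho T\ge1$, with probability at least $1/2$ every weighting rule has

$$
\min_{t\le T}\|\nabla f(\theta_t)\|^2=\Omega\left(\min\left\{L\Delta,\ \frac{L\Delta}{\rho T}+\sqrt{\frac{L\Delta V^2}{\rho T}}\right\}\right).
$$

The value $O(L\Delta)$ is attained at the starting point. Below that value, the bound matches (4), with $\mu=2L$, $\sigma=1$ and $A=0$, in all of $L,\Delta,V,\rho,T$. Taking $V^2=L\Delta$ also matches Proposition 2(b). These optimality statements concern general smooth losses under Definition 1, since the hard instance is not a cross-entropy model.

### 4.2 Compatibility with the Original Rule

The residual cancels persistent drift caused by pseudo labels, including drift that might help generalization. One may therefore prefer to run unmodified Meta-Semi for as long as it behaves well. This can be checked during training.

Let $g_t'$ be the gradient of a second mixed labeled batch, drawn independently of the rest of step $t$. For unmodified Meta-Semi, define

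$$
S_T=\sum_{t<T}\alpha_t\langle g_t',\rho g_t-d_t\rangle,\qquad
E_T=f(\theta_T)-f(\theta_0)+\rho\sum_{t<T}\alpha_t\|\nabla f(\theta_t)\|^2.
$$

Here $E_T$ is the shortfall from the first-order descent asserted in [1], and $S_T$ is observable.

**Proposition 5.** *In the setting of Section 3.1, let $f$ be $L$-smooth and let all sample gradients have norm at most $V$. Assume (3), and put $a=\sum_t\alpha_t^2$.*

*(a) Almost surely, $\sup_TS_T<\infty$ if and only if $\sup_tf(\theta_t)<\infty$ and $\sum_t\alpha_t\|\nabla f(\theta_t)\|^2<\infty$. On this event, $\nabla f(\theta_t)\to0$.*

*(b) Fix $B>0$ and $\delta\in(0,1)$, and put $\varepsilon=\frac12LV^2a+4V^2\sqrt{2a\log(1/\delta)}$. Switch to Algorithm 1, with zero residual, when $S_t$ first exceeds $B+\varepsilon$. Then $\nabla f(\theta_t)\to0$ almost surely. The probability that the switch occurs at a time with $E_t\le B$ is at most $\delta$.*

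*(c) On a finite horizon with $\alpha_t=T^{-1/2}$ and $a=1$, the switching method has $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2=O(T^{-1/2})$.*

*Proof.* See Appendix D.

## 5 Conclusion

Agreement with a labeled mini-batch does not ensure convergence. Agreement with a residual does, for arbitrary pseudo-labeled gradients and at the best worst-case rate available to reweighting. Like the theorem of [1], our results concern stationarity of the labeled loss. We report no experiments and make no claim about test accuracy.

## Broader Impact

The results limit how much faulty pseudo labels can obstruct optimization on trusted data. They do not protect against bias in the trusted data, or against harmful behavior that the labeled loss does not measure.

# Appendix

## A Proof of Proposition 1

We use the following theorem here and in Appendix B.

**Lemma 2** (Robbins and Siegmund [21]). *Let $Z_t,a_t,b_t,c_t$ be nonnegative and adapted, with $\mathbb E_tZ_{t+1}\le(1+a_t)Z_t+b_t-c_t$. If $\sum_t(a_t+b_t)<\infty$ almost surely, then almost surely $Z_t$ has a finite limit and $\sum_tc_t<\infty$.*

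**The problem.** Encode a soft label by $y\in[-1,1]$, so that the positive class has mass $(1+y)/2$. Use logistic regression with a bounded coefficient:

$$
p(+\mid x,\theta)=\frac{1+\tanh(\omega x)}2,\qquad\omega=\omega(\theta)=\frac14\tanh\theta.
$$

The cross-entropy is $\log(2\cosh(\omega x))-y\omega x$. Its derivative in $\theta$ is

$$
v=\omega'(\theta)\,x\,(\tanh(\omega x)-y).
$$

The labeled set has $2b$ positive and $b$ negative samples, all with input $1$. Batches are drawn uniformly, with or without replacement. All unlabeled inputs equal $R=32n/p_0$. Here $p_0>0$ is the probability of the event $\mathcal E$ that all of the following occur:

- The labeled batch is entirely negative.
- The permutation defining $\tilde{\mathcal U}$ pairs the first labeled sample with an unlabeled one.
- The mixing coefficient of $\tilde{\mathcal U}$ lies in $[1/4,3/4]$.

**Part (a).** Mixed inputs lie in $[1,R]$, and $\omega',\omega''$ are bounded. The sample losses therefore have uniformly bounded second derivatives. Moreover,

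$$
f'(\theta)=\omega'(\theta)(\tanh\omega-\tfrac13)\le-\omega'(\theta)/12.
$$

Every candidate satisfies $|v|\le2R\omega'\le24R|f'|$. Thus (2) holds with $\sigma_0=(24R)^2$.

**Part (b).** Suppose $\theta_t\ge1$, so that $\omega>1/8$. For $x>0$,

$$
x(1-\tanh(\omega x))\le2xe^{-x/4}\le8/e<3.
$$

Every candidate therefore satisfies $v/\omega'\ge x(1-y)-3\ge-3$.

On $\mathcal E$ we have $g_t>0$, and the first candidate has $x\ge R/4$ and $1-y\ge1/2$. For this candidate $v/\omega'\ge R/8-3>0$, so it is accepted however ties are treated. At most $n$ candidates are averaged, which gives

$$
\mathbb E_td_t\ge\omega'(\theta_t)\left(-3+\frac{p_0R}{8n}\right)=\omega'(\theta_t).
$$

For $\theta_t\le-1$, use entirely positive batches, which are at least as likely. The symmetric argument gives $\mathbb E_td_t\le-\omega'(\theta_t)$.

The function $W(\theta)=(|\theta|-1)_+^2$ is 2-smooth, and $|d_t|\le R$. Hence

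$$
\mathbb E_tW(\theta_{t+1})\le W(\theta_t)-2\alpha_t(|\theta_t|-1)_+\,\omega'(\theta_t)+R^2\alpha_t^2.
$$

By Lemma 2, $W(\theta_t)$ converges and the subtracted terms are summable. A positive limit would contradict $\sum_t\alpha_t=\infty$. Thus $\limsup_t|\theta_t|\le1$, and

$$
\liminf_t|f'(\theta_t)|\ge\frac{\operatorname{sech}^2(1)}{48}>\frac1{120}.\qquad∎
$$

## B Proofs of Propositions 2 and 3

Write $M_t=M(\theta_t)$. We omit the index $t$ within a single step.

**Lemma 3.** *Under coverage, Algorithm 1 satisfies*

$$
\mathbb E_t\|q_{t+1}\|^2\le(1-\mu\eta_t)\|q_t\|^2-\eta_t|\langle q_t,\bar g_t\rangle|+\frac{10}\rho\eta_t^2M_t.\tag{5}
$$

*The same holds for the sign test if $\mathbb E_t\|d_t\|^2\le\rho M_t$.*

*Proof.* Put $s_j=2\alpha\langle r,v_j\rangle-\alpha^2\|v_j\|^2$. If $k\ge1$ candidates are accepted, convexity gives

$$
\|r-\alpha d\|^2\le\frac1k\sum_jw_j\|r-\alpha v_j\|^2\le\|r\|^2-\frac1n\sum_j(s_j)_+.
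$$

The outer inequality also holds when $k=0$. Thus, for both $\iota=0$ and $\iota=1$,

$$
\|q_{t+1}\|^2\le\|r\|^2-\frac{2\iota\alpha}n\sum_{j\in C_t}\langle r,v_j\rangle+\alpha^2Z,\tag{6}
$$

where $Z=\frac1n\sum_{j\in C_t}\|v_j\|^2$. The sign test has $\langle r,d\rangle\ge\frac1n\sum_j\langle r,v_j\rangle_+$, so it satisfies (6) with $Z=\|d\|^2$. In both cases $\mathbb E_tZ\le\rho M_t$.

Write $r=p+\eta g$ with $p=(1-\mu\eta)q$. Choose $\iota=\mathbf 1\{\langle q,\bar g\rangle\ge0\}$, which is determined by the history. Use $-2\iota\alpha\eta\langle g,v_j\rangle\le\eta^2\|g\|^2+\alpha^2\|v_j\|^2$ in (6) and take expectations. Coverage and $\rho\alpha=2\eta$ give

$$
\mathbb E_t\|q_{t+1}\|^2\le\|p\|^2+2(1-2\iota)\eta\langle p,\bar g\rangle+(2\eta^2+2\rho\alpha^2)M_t.
$$

The middle term equals $-2\eta(1-\mu\eta)|\langle q,\bar g\rangle|$. Now (5) follows from $\mu\eta\le1/2$ and $2\rho\alpha^2=8\eta^2/\rho$. ∎

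We next recall some facts about an $L$-weakly convex $f$ [18]. The minimizer $\hat z$ defining $\phi(z)$ is unique, and $\nabla\phi(z)=2L(z-\hat z)\in\partial f(\hat z)$. Also $f_*\le\phi\le f$, and

$$
\langle u-u',x-x'\rangle\ge-L\|x-x'\|^2\quad\text{for }u\in\partial f(x),\ u'\in\partial f(x').\tag{7}
$$

Applying (7) at $\hat z$ and $\hat z'$ gives $2\langle z-z',\hat z-\hat z'\rangle\ge\|\hat z-\hat z'\|^2$. Expanding the square then shows that $\nabla\phi$ is $2L$-Lipschitz.

Define

$$
z_t=\theta_t-q_t,\qquad K=\frac{(2L+\mu)^2}\mu\ge8L,\qquad\Phi_t=\phi(z_t)-f_*+K\|q_t\|^2.
$$

Then $\Phi_t\ge0$, $\Phi_0\le\Delta$ and $H=11K/\rho$.

**Lemma 4.** *If $f$ is $L$-weakly convex, then under the conditions of Lemma 3,*

$$
\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac{\eta_t}8\|\nabla\phi(\theta_t)\|^2-L^2\eta_t\|q_t\|^2+H\eta_t^2M_t.\tag{8}
$$

*Proof.* The selected update cancels in the shifted iterate:

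$$
z_{t+1}=z_t-\eta(g-\mu q).\tag{9}
$$

Put $e=z_t-\hat z_t$ and $u=\nabla\phi(z_t)=2Le$. Since $\theta_t-\hat z_t=e+q$, inequality (7) gives

$$
\langle\bar g,e+q\rangle\ge2L\langle e,e+q\rangle-L\|e+q\|^2=L\|e\|^2-L\|q\|^2.
$$

Multiplying by $2L$, we obtain

$$
\langle\bar g,u\rangle\ge\tfrac12\|u\|^2-2L^2\|q\|^2-2L|\langle q,\bar g\rangle|.
$$

Smoothness of $\phi$ and (9) give

$$
\mathbb E_t\phi(z_{t+1})\le\phi(z_t)-\eta\langle u,\bar g\rangle+\eta\mu\langle u,q\rangle+2L\eta^2(M_t+\mu^2\|q\|^2).
$$

Substitute the bound on $\langle\bar g,u\rangle$, together with

$$
\mu\langle u,q\rangle\le\tfrac14\|u\|^2+\mu^2\|q\|^2,\qquad2\eta\mu\le1,\qquad\|u\|^2\ge\tfrac12\|\nabla\phi(\theta_t)\|^2-4L^2\|q\|^2.
$$

The result is

$$
\begin{aligned}
\mathbb E_t\phi(z_{t+1})\le{}&\phi(z_t)-\frac\eta8\|\nabla\phi(\theta_t)\|^2+\eta(3L^2+L\mu+\mu^2)\|q\|^2\\
&+2L\eta|\langle q,\bar g\rangle|+2L\eta^2M_t.
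\end{aligned}
$$

Add $K$ times (5). Then (8) follows from $K\mu=4L^2+4L\mu+\mu^2$ and $K\ge2L$. ∎

The last lemma is a form of the classical excursion argument [22].

**Lemma 5.** *Let $h$ be Lipschitz, and let $\eta_t\ge0$ with $\sum_t\eta_t=\infty$. Suppose $\theta_t=e_t+\sum_{k<t}\eta_kb_k$, where $e_t$ converges and $b_k$ is bounded. If $\sum_t\eta_t\|h(\theta_t)\|^2<\infty$, then $h(\theta_t)\to0$.*

*Proof.* Let $L',B>0$ bound the Lipschitz constant and $\|b_k\|$. Fix $\epsilon>0$ and put $\tau=\epsilon/(2L'B)$. For large $s$, we have $\|e_t-e_s\|\le\epsilon/(2L')$ for all $t\ge s$.

If $\|h(\theta_s)\|\ge2\epsilon$ for such an $s$, then $\|h(\theta_t)\|\ge\epsilon$ for all $t\ge s$ with $\sum_{k=s}^{t-1}\eta_k\le\tau$. The sum of $\eta_t$ over these $t$ exceeds $\tau$. The tail of the convergent series from $s$ is then at least $\epsilon^2\tau$, which is impossible for large $s$. ∎

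**Proof of Proposition 3.** Suppose first that $f$ is $L$-smooth. Since $\nabla f(\hat\theta)=\nabla\phi(\theta)$,

$$
\|\nabla f(\theta)\|\le\|\nabla\phi(\theta)\|+L\|\theta-\hat\theta\|=\tfrac32\|\nabla\phi(\theta)\|.\tag{10}
$$

Smoothness, Young's inequality and $\|\nabla f\|^2\le2L(f-f_*)$ also give

$$
f(\theta_t)-f_*\le2(f(\hat z_t)-f_*)+L\|\theta_t-\hat z_t\|^2\le2\Phi_t.\tag{11}
$$

Whenever $36H\sigma\eta_t\le1$, we can combine (8), (10), (11) and Assumption 1 to get

$$
\mathbb E_t\Phi_{t+1}\le(1+2HA\eta_t^2)\Phi_t-\frac{\eta_t}{36}\|\nabla f(\theta_t)\|^2+HV^2\eta_t^2.\tag{12}
$$

*Part (b).* Put $\kappa=1+2HA\eta^2$. The choice of $\eta$ gives $2HA\eta^2T\le1$, so $\kappa^T\le\exp(1)$. Take expectations in (12), divide by $\kappa^{t+1}$ and sum. Since $36\exp(1)<98$,

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2\le98\left(\frac\Delta{\eta T}+HV^2\eta\right).
$$

Bound $1/\eta$ by the sum of the reciprocals of its three defining terms, and bound $\eta$ by the third term. This gives (4).

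*Part (a).* In either case of (a), inequality (12) holds for all large $t$, and $\sum_t(A+V^2)\eta_t^2<\infty$. By Lemma 2, almost surely $\Phi_t$ is bounded and $\sum_t\eta_t\|\nabla f(\theta_t)\|^2<\infty$. With (11), Assumption 1 and $\|\nabla f\|^2\le2L(f-f_*)$, this yields

$$
\sum_t\eta_t^2M_t<\infty,\qquad\sup_t\|\bar g_t\|<\infty\qquad\text{almost surely}.\tag{13}
$$

Lemma 2 applied to (8) now gives $\sum_t\eta_t(\|\nabla\phi(\theta_t)\|^2+\|q_t\|^2)<\infty$. Applied to (5), it shows that $\|q_t\|^2$ converges. Since $\sum_t\eta_t=\infty$, the limit is zero.

By (13), the martingale $N_t=\sum_{k<t}\eta_k(g_k-\bar g_k)$ has finite predictable quadratic variation, so it converges almost surely. Summing (9) gives

$$
\theta_t=(\theta_0+q_t-N_t)+\sum_{k<t}\eta_k(\mu q_k-\bar g_k).
$$

Lemma 5 yields $\nabla\phi(\theta_t)\to0$, and (10) completes the proof of (a).

*Part (c).* Here $M_t=V^2$ and $\|\bar g_t\|\le V$, so (13) is immediate. The argument from (13) to $\nabla\phi(\theta_t)\to0$ used only weak convexity. Summing (8) bounds the average of $\mathbb E\|\nabla\phi(\theta_t)\|^2$ by $8(\Delta/(\eta T)+HV^2\eta)$, which gives the rate.

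The acceptance test entered only through Lemma 3, so the statement about the sign test follows as well. ∎

**Proof of Proposition 2.** The function $f$ is $L$-smooth. By Lemma 1, Assumption 1 holds with $f_*=V=\sigma=0$ and $A=2L$. Part (a) follows from Proposition 3(a).

For (b), take $\Delta=f(\theta_0)$, or let $\Delta\downarrow0$ if this value is zero. With $\mu=2L$, Proposition 3(b) prescribes $\eta=\sqrt{\rho/(352T)}/L$, which corresponds to the stated $\alpha_t$. Substitution in (4) gives the claim. ∎

## C Proof of Proposition 4

We construct a chain of coordinates $x_1,\dots,x_J$. A new coordinate can start moving only while a second block $y$ is small, and every step adds noise to $y$.

**The function.** Define $\psi$ by $\psi(6)=0$ and

$$
\psi'(s)=-\min\{1,\operatorname{dist}(s,[-1,1]\cup[6,\infty))\}.
$$

Then $\psi$ is nonnegative, nonincreasing and 1-smooth, with $\psi(0)=4$. Let $\chi(s)$ equal $1$ for $s\le0$, $\cos^2(\pi s/2)$ on $[0,1]$, and $0$ for $s\ge1$. Its derivative is Lipschitz and satisfies $|\chi'|\le2$.

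For $x\in\mathbb R^J$ and $y\in\mathbb R^{2N^2}$, with the convention $x_0=5$, put

$$
D_i=\|y\|^2+\sum_{j\ge i}\operatorname{dist}(x_j,[-2,2])^2,\qquad h_i=x_i\,\chi(5-x_{i-1})\,\chi(D_i),
$$

$$
F(x,y)=\sum_{i=1}^J\psi(x_i)+\frac12\|y\|^2+\frac1{24}\Big(3-\sum_{i=1}^Jh_i\Big).
$$

**Lemma 6.** *The function $F$ has the following properties.*

*(i) It is $L_0$-smooth for an absolute constant $L_0$. Also $F\ge\frac12\|y\|^2$ and $F(0)\le5J$.*

*(ii) $\nabla_yF=\kappa(x,y)\,y$ with $\kappa\in[1/2,3/2]$.*

*(iii) If $|x_i|\le1$, then $|\partial_{x_i}F|\le\frac1{24}\mathbf 1\{x_{i-1}>4,\ \|y\|<1\}$.*

*(iv) If $|x_J|\le1$, then $\|\nabla F\|\ge1/48$.*

*Proof.* The function $h_i$ vanishes outside the closed convex set $Z_i=\{x_{i-1}\ge4,\ D_i\le1\}$. On $Z_i$ we have $|x_j|\le3$ for all $j\ge i$. The sets $Z_i$ are therefore pairwise disjoint, and $|\sum_ih_i|\le3$.

Each $D_i$ is a squared distance to a convex set. Its gradient is 2-Lipschitz and has norm $2\sqrt{D_i}$. On $Z_i$, the three factors of $h_i$ and their gradients are thus bounded and Lipschitz with absolute constants. The same is then true of $\nabla h_i$, which is continuous and vanishes off $Z_i$. Splitting a segment at the boundaries of the disjoint sets $Z_i$ proves smoothness. The rest of (i) follows from $|\sum_ih_i|\le3$ and $F(0)=4J+1/8$.

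For (ii), differentiation gives $\kappa=1-\frac1{12}\sum_ix_i\chi(5-x_{i-1})\chi'(D_i)$. At most one summand is nonzero, and its absolute value is at most 6.

For (iii), if $|x_i|\le1$, then $\psi'(x_i)$, $\chi'(5-x_i)$ and all $\partial_{x_i}D_j$ vanish. Hence $\partial_{x_i}F=-\frac1{24}\chi(5-x_{i-1})\chi(D_i)$.

For (iv), suppose $|x_J|\le1$ and $\|\nabla F\|<1/48$. By (ii), $\|y\|<1/24$. Every $x$-partial derivative of $\sum_ih_i$ has absolute value at most $1+3\cdot2\cdot2=13$. Thus $\psi'(x_j)=-1$ is impossible, and every $x_j$ lies in $(-2,2)\cup(5,\infty)$.

Take the largest $i\in\{1,\dots,J\}$ with $x_{i-1}\ge5$. Then $x_j\in(-2,2)$ for all $j\ge i$, so $D_i=\|y\|^2<1/2$ and the point lies in $Z_i$. It follows that $\partial_{x_i}F=\psi'(x_i)-\chi(D_i)/24\le-1/48$, a contradiction. ∎

**Lemma 7.** *Let $U(Y)=Y/(1+Y)$. If $Y\ge0$, $P>0$, $s\in\mathbb R$ and $Y'\ge(1-s)^2Y+s^2P$, then*

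$$
U(Y')\ge U(Y)+\tfrac14\min\{1,|s|\}\,\mathbf 1\{Y<1\}-4/P.
$$

*Proof.* If $Y\ge1$, minimizing over $s$ gives $Y'\ge YP/(Y+P)$. Hence $U(Y')\ge(1+1/Y+1/P)^{-1}\ge U(Y)-1/P$.

If $Y<1$, then $(1-s)^2Y\ge Y-2|s|$ and $s^2P\ge4|s|-4/P$. With $m=\min\{1,|s|\}$, this gives $Y'+4/P\ge Y+2m$. Since $U$ is increasing and 1-Lipschitz,

$$
U(Y')+\frac4P\ge U(Y)+\frac{2m}{(1+Y)(1+Y+2m)}\ge U(Y)+\frac m4.\qquad∎
$$

**The samples.** Let $\xi$ be uniform on the signed coordinate vectors of $\mathbb R^{2N^2}$. For $\nu>0$, set

$$
\ell_0(x,y;\xi)=F(x,y)-\nu\langle\xi,y\rangle+\nu^2/2.
$$

This loss is $L_0$-smooth and at least $\frac12\|y-\nu\xi\|^2\ge0$. Its gradient has mean $\nabla F$ and variance $\nu^2$. With probability at least $1-\binom N2/(2N^2)\ge3/4$, the $N$ samples are mutually orthogonal. We work on this event.

**Progress along the chain.** Fix any reweighting trajectory. Put $Y_t=\|y_t\|^2$, $\bar a_t=\sum_{j\in B_t}a_j$ and $s_t=\kappa(\theta_t)\bar a_t$. The $x$-block moves by $-\bar a_t\nabla_xF$, and

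$$
y_{t+1}=(1-s_t)y_t+\nu\sum_{j\in B_t}a_j\xi_j.
$$

The vector $y_t$ lies in the span of earlier samples. Orthogonality, the Cauchy–Schwarz inequality and Lemma 6(ii) give

$$
Y_{t+1}\ge(1-s_t)^2Y_t+s_t^2\,\frac{4\nu^2}{9|B_t|}.
$$

Sum Lemma 7 over $t$ and use $0\le U<1$. This yields

$$
\sum_t\min\{1,|s_t|\}\,\mathbf 1\{Y_t<1\}\le4+36N/\nu^2.\tag{14}
$$

Let $\tau_i$ be the first time that $|x_i|>1$, with $\tau_0=0$. Suppose $\tau_J<\infty$. By Lemma 6(iii), coordinate $i$ remains zero through time $\tau_{i-1}$. Hence $\tau_0<\tau_1<\dots<\tau_J$, and in particular $J\le N$. The same property and $|\bar a_t|\le2|s_t|$ give

$$
1<\frac1{12}\sum_{\tau_{i-1}\le t<\tau_i}|s_t|\,\mathbf 1\{Y_t<1\}.
$$

Each of these $J$ intervals therefore contributes at least 1 to the left side of (14). Consequently, if

$$
J>\min\{N,\ 4+36N/\nu^2\},\tag{15}
$$

then $|x_J|\le1$ throughout. By Lemma 6(iv), every point of the trajectory has $\|\nabla F\|\ge1/48$.

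**Scaling.** For $\epsilon>0$, take $\nu=V/\epsilon$ and

$$
\ell(\theta;\xi)=\frac{L_0\epsilon^2}L\,\ell_0\Big(\frac{L\theta}{L_0\epsilon};\xi\Big).
$$

These losses are nonnegative and $L$-smooth, with gradient variance $V^2$. Put $\Lambda=L\Delta/(5L_0)$. If $J\epsilon^2\le\Lambda$, then $f(0)-\inf f\le\Delta$ and $f(0)\le\Delta+L_0V^2/(2L)$. Both of the following choices satisfy $J\epsilon^2\le\Lambda$ and (15):

$$
\epsilon^2=\frac\Lambda{N+1},\qquad J=N+1;
$$

$$
\epsilon^2=\min\Big\{\frac\Lambda{10},\sqrt{\frac{\Lambda V^2}{72N}}\Big\},\qquad J=\Big\lfloor5+\frac{36N\epsilon^2}{V^2}\Big\rfloor.
$$

Use the choice with the larger $\epsilon$. Every point of every trajectory then has $\|\nabla f\|^2\ge\epsilon^2/48^2$, which proves the proposition. ∎

## D Proof of Proposition 5

Falling back to a safe rule when a budget is exhausted is an idea from conservative online learning [23]. Here the budget is the observable sum $S_t$.

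By smoothness, $f(\theta_{t+1})-f(\theta_t)=-\alpha_t\langle\nabla f(\theta_t),d_t\rangle+R_t$ with $|R_t|\le LV^2\alpha_t^2/2$. Therefore

$$
S_T-E_T=\sum_{t<T}\alpha_t\zeta_t-\sum_{t<T}R_t,\tag{16}
$$

where

$$
\zeta_t=\langle g_t',\rho g_t-d_t\rangle-\langle\nabla f(\theta_t),\rho\nabla f(\theta_t)-d_t\rangle.
$$

Independence of $g_t'$ gives $\mathbb E_t\zeta_t=0$, and the gradient bound gives $|\zeta_t|\le4V^2$.

**Part (a).** Both sums in (16) converge almost surely. Thus $S_T$ is bounded above exactly when $E_T$ is. Since $f\ge0$, this is the stated equivalence. On that event, Lemma 5 applies with steps $\alpha_t$, $b_t=-d_t$, $e_t=\theta_0$ and $h=\nabla f$.

**Part (b).** Let $\tau$ be the switching time. On $\{\tau=\infty\}$, part (a) applies. On each event $\{\tau=k\}$, condition on the history and apply Proposition 3(a) with $M=V^2$. Coverage holds by the pair count in Lemma 1. This proves almost sure convergence.

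By (16) and the maximal Azuma–Hoeffding inequality, $\sup_T(S_T-E_T)\le\varepsilon$ with probability at least $1-\delta$. On this event, a switch at time $t$ implies $E_t>B$.

**Part (c).** Put $\tau'=\min\{\tau,T\}$. Each increment of $S_t$ is at most $2V^2$, so $S_{\tau'}\le B+\varepsilon+2V^2$. Optional stopping in (16) gives

$$
\mathbb E\Big[f(\theta_{\tau'})+\frac\rho{\sqrt T}\sum_{t<\tau'}\|\nabla f(\theta_t)\|^2\Big]\le f(\theta_0)+B+\varepsilon+2V^2+\tfrac12LV^2.
$$

The right side does not depend on $T$. At the switch the residual is zero, so $\Phi_{\tau'}\le f(\theta_{\tau'})$ with $f_*=0$. Sum (8) over $\tau'\le t<T$, and use (10) and $\eta=\rho/(2\sqrt T)$. This gives

$$
\frac\rho{36\sqrt T}\,\mathbb E\sum_{\tau'\le t<T}\|\nabla f(\theta_t)\|^2\le\mathbb Ef(\theta_{\tau'})+\frac{H\rho^2V^2}4.
$$

Both parts of the sum of squared gradient norms have expectation $O(\sqrt T)$. Dividing by $T$ proves the claim. ∎
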